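\documentclass[10pt]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{The Tree-SNE Tree in one chart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree-SNE shows a dataset at many scales by stacking t-SNE embeddings whose kernels have increasingly heavy tails. Kendrick's theorem explains why the layers fit together: near a generic point, the critical points of the loss form a manifold along which the scale parameter varies. We give a short proof. Adding a fixed orthogonal projection to the gradient turns it into a system of coordinates, and in these coordinates the critical set is a linear space with the scale as one of its axes. The only tool is the inverse function theorem. A separate argument shows that the rank condition behind the word `generic' holds almost everywhere on the critical set for almost every perturbation of the affinities, and an example shows that it cannot be dropped.
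\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{The problem of scale.}
High-dimensional data are often clustered at several resolutions at once. A library splits into genres, and a genre into authors. The t-SNE method of van der Maaten and Hinton \cite{MH} draws such data in a low-dimensional space, but a single picture commits to a single resolution. Kobak, Linderman, Steinerberger, Kluger and Berens \cite{KLSKB} found that the resolution can be tuned through a parameter $\alpha$ in the kernel, with smaller values giving finer clusters.

\subsection{Tree-SNE}
Robinson and Pierce-Hoffman \cite{RP} proposed lowering $\alpha$ step by step, starting each optimisation from the previous embedding, and stacking the results. The stack looks like a tree whose branches are the clusters. It is not obvious that consecutive layers should be close, since the loss is non-convex and has a complicated set of critical points (see \cite{HM}). Kendrick \cite{K} addressed this question with the following theorem.

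\subsection{Main Result}

\begin{theorem*}[Existence of the tree]
A generic t-SNE embedding $y^0\in\R^{nd}$ with parameter $\alpha_0$ belongs to a smooth family of t-SNE embeddings $y(\alpha)$, defined for all $\alpha$ near $\alpha_0$.
\end{theorem*}

Here `embedding' may mean either a critical point or a local minimiser of the loss; we prove both versions. We also prove the refined form in \cite{K}, which says that the pairs $(\alpha,y)$ with $y$ critical locally form a manifold of dimension $1+d(d+1)/2$. Precise statements are in Section~\ref{sec:proof}.

The proof rests on one formula. If $F$ is the gradient of the loss and $\pi$ is the orthogonal projection onto the kernel of the Hessian at $(\alpha_0,y^0)$, then
\[
(\alpha,y)\longmapsto\bigl(\alpha,\;F(\alpha,y)+\pi y\bigr)
\]
is a chart that flattens the zero set of $F$. The manifold, its dimension and the family $y(\alpha)$ can all be read off from it.

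The argument in \cite{K} instead controls the rank of $F$ on a whole neighbourhood, using analytic minors and semicontinuity. It then applies the constant-rank level-set theorem and shows by contradiction that $\alpha$ varies. We need none of these steps, because we use the rank at one point only. This also avoids a gap: the upper bound on the rank used in \cite{K} is valid at zeros of $F$, but can fail elsewhere (Section~\ref{sec:example}).

The underlying ideas are classical. Persistence of nondegenerate critical orbits is the subject of the equivariant implicit function theorems of Dancer \cite{D} and of Bettiol, Piccione and Siciliano \cite{BPS}, from which the result could also be deduced. The proof in \cite{BPS} restricts to a slice, solves a projected equation there, and recovers the other solutions through the group action. We do not use these theorems, and our chart gives all nearby zeros at once. It combines two known devices. Adding a projection to remove a kernel is Schmidt's device from Lyapunov--Schmidt theory. Allowing an error in the symmetry directions, and then showing that it vanishes, is familiar from numerical continuation \cite{MFGDV} and from \cite[Proposition~2.10]{BPS}, where the approach is traced to Kapouleas.

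\subsection*{Organisation.}
Section~\ref{sec:prelims} fixes notation. In Section~\ref{sec:proof} we state the refined theorem, discuss its hypothesis and prove it. The proof is Section~\ref{sec:main}, which relies only on Section~\ref{sec:prelims} and Definition~\ref{def:generic}. Section~\ref{sec:example} shows what goes wrong without the hypothesis.

\section{Preliminaries}\label{sec:prelims}

\subsection{T-SNE}
Fix a dataset $x_1,\ldots,x_n\in\R^D$. For $i\neq j$, its affinities are
\[
p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/\sigma_i^2)}{\sum_{k\neq i}\exp(-\|x_i-x_k\|^2/\sigma_i^2)},
\qquad
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},
\]
where $\sigma_i\in(0,\infty)$ is chosen so that $p_{\cdot|i}$ has entropy $\log\cP$. The number $\cP$ is the \emph{perplexity}. For a configuration $y=(y_1,\ldots,y_n)$ of distinct points in $\R^d$, put
\[
s_{ij}=\|y_i-y_j\|^2,\qquad
K_{ij}=(1+s_{ij}/\alpha)^{-\alpha},\qquad
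q_{ij}=\frac{K_{ij}}{\sum_{k\neq l}K_{kl}}.
\]
The loss is the Kullback--Leibler divergence $\sum p_{ij}\log(p_{ij}/q_{ij})$. After dropping a term independent of $y$, it is
\begin{equation}\label{eq:loss}
\cL=-\sum_{i\neq j}p_{ij}\log K_{ij}+\log\sum_{i\neq j}K_{ij}.
\end{equation}
Our kernel is that of \cite{KLSKB}, which matches the gradient formula in \cite{K}. The kernel displayed in \cite{K} reads $(1+s_{ij}^{1/\alpha})^{-\alpha}$. The proof of the theorem covers both, since it only needs $K_{ij}$ to be a smooth positive function of $\alpha>0$ and $s_{ij}>0$.

\subsection{Tree-SNE}
Let $\alpha$ range over an open interval $I\subset(0,\infty)$. As in \cite{K}, the data stay fixed and the perplexity is a smooth function $\cP(\alpha)$, with values for which the $\sigma_i$ exist. Write
\[
F(\alpha,y)=\nabla_y\cL,\qquad H(\alpha,y)=\nabla_y^2\cL,\qquad Z=F^{-1}(0).
\]

\subsection{Rigid motions}
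Let $m=d(d+1)/2$. The infinitesimal rigid motions of $y$ form the space
\[
T_y=\{(Sy_1+b,\ldots,Sy_n+b): S^\top=-S,\ b\in\R^d\}\subset\R^{nd}.
\]
A fixed basis of the pairs $(S,b)$ gives vectors $\xi_1(y),\ldots,\xi_m(y)$ that span $T_y$ and are affine in $y$. They are independent if the affine span of the $y_i$ has dimension at least $d-1$. Indeed, if every $Sy_i+b$ is zero, then $S$ vanishes on a hyperplane. A skew matrix has even rank, so $S=0$ and hence $b=0$.

Rigid motions preserve $\cL$, so $\langle F,\xi_k\rangle=0$ identically. Differentiating in $y$ at a zero of $F$ gives $H\xi_k=0$. Thus
\begin{equation}\label{eq:sym}
F(\alpha,y)\perp T_y\ \text{ everywhere},\qquad T_y\subset\ker H(\alpha,y)\ \text{ on }Z.
\end{equation}

\section{Proof of Continuous Structure}\label{sec:proof}

\begin{definition}\label{def:generic}
A point $(\alpha,y)\in Z$ is \emph{generic} if the $y_i$ are distinct, their affine span has dimension at least $d-1$, and $\rank H(\alpha,y)=nd-m$.
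\end{definition}

\begin{theorem*}[Existence of the tree, refined]
Every generic point $(\alpha_0,y^0)\in Z$ has a neighbourhood $V\subset\R^{1+nd}$ in which $Z$ is a smooth, properly embedded submanifold of dimension $1+d(d+1)/2$. The parameter $\alpha$ is a coordinate on $Z\cap V$. In particular it is not constant, and $Z$ contains a smooth curve $(\alpha,y(\alpha))$, defined for $\alpha$ near $\alpha_0$, with $y(\alpha_0)=y^0$.

If $y^0$ is a local minimiser of $\cL(\alpha_0,\cdot)$, then $y(\alpha)$ is a local minimiser of $\cL(\alpha,\cdot)$ for $\alpha$ near $\alpha_0$.
\end{theorem*}

Our tool is the inverse function theorem: a smooth map with invertible derivative at a point restricts to a diffeomorphism from a neighbourhood of that point onto an open set \cite{Lee}.

\subsection{A Discussion of Genericity}
The statement in \cite{K} leaves `generic' undefined. Definition~\ref{def:generic} lists the properties of the chosen point that the proof there uses. Distinctness is used for smoothness. The span condition, which is automatic for $d\le2$, is used in counting $m$ independent rigid motions. The rank condition is used in \cite[Lemma~3.5]{K} and again in the last step of the proof. So our theorem covers every point to which that argument applies, for every dataset.

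In \cite{K} the rank condition is inferred from Assumption~(C), which asks that $H$ have rank $nd-m$ at \emph{some} configuration. That assumption is in turn justified by randomly perturbing the affinities. The inference is not valid, because an exceptional set of measure zero can contain all of $Z$. In Section~\ref{sec:example}, Assumption~(C) holds and yet $Z$ has the wrong dimension at every point. The rank condition therefore has to be read as a condition at the point itself.

Perturbing the affinities does make this condition typical within the zero set. Let $E$ be the space of symmetric arrays $(\eps_{ij})_{i\neq j}$ with sum zero. For $\eps\in E$, replace $p(\alpha)$ by $p(\alpha)+\eps$ in \eqref{eq:loss}, and let $Z_\eps$ be the set of zeros $(\alpha,y)$ of the new gradient for which the $y_i$ affinely span $\R^d$.

\begin{proposition}\label{prop:generic}
Let $n\geq d+2$.
\begin{enumerate}[label=\textup{(\roman*)}]
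\item For almost every $\eps$, the set $Z_\eps$ is a manifold and almost every point of it is generic.
\item Given $\alpha$, for almost every $\eps$, all points $(\alpha,y)\in Z_\eps$ are generic.
\end{enumerate}
\end{proposition}

The proposition needs no analogue of Assumption~(C). The theorem does not depend on it, so we postpone its proof to Section~\ref{sec:generic}.

\subsection{Proof of Theorem.}\label{sec:main}
We first check smoothness in $\alpha$, using the well-known monotonicity of the entropy in the bandwidth (see \cite{VC}).

\begin{lemma}
The loss $\cL$ is a smooth function of $(\alpha,y)$.
\end{lemma}

\begin{proof}
It suffices to show that $p_{j|i}$ is smooth in $\alpha$. Fix $i$, and put $\beta=\sigma_i^{-2}$ and $\delta_j=\|x_i-x_j\|^2$ for $j\ne i$. If the $\delta_j$ are all equal, then $p_{j|i}$ is constant. Otherwise, with mean and variance taken under $p_{\cdot|i}$, the entropy satisfies
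\[
h(\beta)=\beta\,\mathbb{E}\delta+\log\sum_{j\neq i}e^{-\beta\delta_j},
\qquad h'(\beta)=-\beta\Var\delta<0.
\]
So $h$ has a smooth inverse, and $\beta=h^{-1}(\log\cP(\alpha))$ is smooth.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $H_0=H(\alpha_0,y^0)$ and $N=T_{y^0}$. By \eqref{eq:sym} we have $N\subset\ker H_0$. Both spaces have dimension $m$, so they are equal. Let $\pi$ be the orthogonal projection onto $N$, and define
\[
\Phi(\alpha,y)=\bigl(\alpha,\;F(\alpha,y)+\pi y\bigr).
\]
Since $H_0$ is symmetric with kernel $N$, the matrix $H_0+\pi$ is invertible. The derivative of $\Phi$ at $(\alpha_0,y^0)$ is block triangular with diagonal blocks $1$ and $H_0+\pi$. Hence $\Phi$ is a diffeomorphism from a neighbourhood $V$ of this point onto an open set.

The matrix $\bigl(\langle\xi_k(y),\xi_l(y^0)\rangle\bigr)_{k,l}$ is invertible at $y=y^0$, and after shrinking $V$ it is invertible throughout $V$. This says that
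\begin{equation}\label{eq:trans}
N\cap T_y^\perp=\{0\}\qquad\text{on }V.
\end{equation}
But $F(\alpha,y)$ always lies in $T_y^\perp$, by \eqref{eq:sym}. Therefore, on $V$,
\[
F(\alpha,y)=0\iff F(\alpha,y)\in N\iff\Phi(\alpha,y)\in\R\times N.
\]
So $\Phi$ carries $Z\cap V$ onto $\Phi(V)\cap(\R\times N)$. Thus $Z\cap V$ is a submanifold of dimension $1+m$, closed in $V$, with $\alpha$ as its first coordinate. The required curve is $(\alpha,y(\alpha))=\Phi^{-1}(\alpha,\pi y^0)$. This proves the refined theorem of \cite{K}.

For the additional claim, let $y^0$ be a local minimiser. Then $H_0$ is positive definite on $N^\perp$, and by continuity so is $H(\alpha,y(\alpha))$ for $\alpha$ near $\alpha_0$. Hence $y(\alpha)$ minimises $\cL(\alpha,\cdot)$ on a small ball about $y(\alpha)$ in $y(\alpha)+N^\perp$. Taking orthogonal complements in \eqref{eq:trans} gives $N^\perp+T_{y(\alpha)}=\R^{nd}$. So the map $(g,z)\mapsto gz$, for $g$ a rigid motion and $z$ in the ball, is a submersion at $(\mathrm{id},y(\alpha))$. Its image contains a neighbourhood of $y(\alpha)$, and $\cL(\alpha,gz)=\cL(\alpha,z)\geq\cL(\alpha,y(\alpha))$.
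\end{proof}

Only the smoothness of $\cL$ and its invariance under rigid motions were used. The theorem therefore holds equally for the affinities $p(\alpha)+\eps$.

\subsection{Proof of Proposition~\ref{prop:generic}.}\label{sec:generic}
We follow the standard parametric transversality method. It rests on Sard's theorem, that the critical values of a smooth map between manifolds have measure zero \cite{Lee}. Chen \cite{C} proves a related genericity result for planar pair potentials. Let $B=B(\alpha,y)$ be the derivative of $y\mapsto(\log K_{ij})_{i\ne j}$, that is,
\[
(Bv)_{ij}=-\frac{2\alpha\,\langle y_i-y_j,\,v_i-v_j\rangle}{\alpha+s_{ij}}.
\]

\begin{lemma}\label{lem:rigid}
Suppose that $n\geq d+2$ and the $y_i$ affinely span $\R^d$. Then the entries of $Bv$ are all equal if and only if $v\in T_y$.
\end{lemma}

\begin{proof}
If $v\in T_y$, then $Bv=0$. Conversely, suppose that
\[
\langle y_i-y_j,v_i-v_j\rangle=c\,(\alpha+s_{ij})\qquad(i\neq j).
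\]
As $n\geq d+2$, there is $\lambda\neq0$ with $\sum\lambda_i=0$ and $\sum\lambda_iy_i=0$. Expanding shows that $\sum_{i\neq j}\lambda_i\lambda_j\langle y_i-y_j,u_i-u_j\rangle=0$ for every $u\in\R^{nd}$. For $u=v-cy$ this reads
\begin{equation}\label{eq:dep}
0=c\sum_{i\neq j}\lambda_i\lambda_j\,\alpha=-c\,\alpha\sum_i\lambda_i^2,
\end{equation}
so $c=0$. What remains is the classical infinitesimal rigidity of the complete graph. Translate so that $y_1=v_1=0$. Then $\langle y_i,v_j\rangle=-\langle v_i,y_j\rangle$ for all $i,j$. Choose a basis of $\R^d$ among the $y_j$ and define $S$ on it by $Sy_j=v_j$. Then $S$ is skew, and each $v_i-Sy_i$ is orthogonal to the basis. Hence $v_i=Sy_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Put $r=nd-m$. The perturbed gradient is $B^\top(q-p-\eps)$, and $q-p-\eps\in E$. Lemma~\ref{lem:rigid} says that $(B^\top E)^\perp=T_y$, so $B^\top|_E$ has constant rank $r$. Hence
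\[
W=\{(\alpha,y,\eps):(\alpha,y)\in Z_\eps\}
\]
is a manifold. It is a smooth bundle over the open set of pairs $(\alpha,y)$ with $y$ spanning, and its fibres are the affine spaces $q-p+\ker(B^\top|_E)$. By \eqref{eq:sym}, the perturbed Hessian $H$ has rank at most $r$ on $W$.

(i) At the point $\eps=q-p$ of a fibre, the second derivatives of $\log K_{ij}$ cancel between the two terms of \eqref{eq:loss}. This leaves $\langle Hv,v\rangle=\Var_q(Bv)$, so $H$ has rank $r$ there by Lemma~\ref{lem:rigid}. As $H$ is affine in $\eps$, some $r\times r$ minor is a nonzero polynomial on the fibre. By Fubini's theorem, the closed set $\Sigma\subset W$ on which $\rank H<r$ has measure zero.

By Sard's theorem, almost every $\eps$ is a regular value of the projection $W\to E$, and then $Z_\eps$ is a manifold. The regular points are covered by countably many charts in which this map is a coordinate projection. Fubini's theorem in each chart shows that $\Sigma$ meets almost every $Z_\eps$ in a set of measure zero.

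(ii) Fix $\alpha$ and restrict the bundle accordingly. Again almost every $\eps$ is a regular value of the projection to $E$. At any point over such a value, every $\dot\eps\in E$ lifts to a tangent vector $(v,\dot\eps)$. Differentiating $B^\top(q-p-\eps)=0$ along it gives $Hv=B^\top\dot\eps$. So the range of $H$ contains $B^\top E$, and $\rank H=r$.
\end{proof}

\begin{remark}
For the kernel $(1+s_{ij}^{1/\alpha})^{-\alpha}$, the first sum in \eqref{eq:dep} becomes $\sum_{i\neq j}\lambda_i\lambda_js_{ij}^{1-1/\alpha}$. This is analytic in $\alpha$ and nonzero at $\alpha=1$. The spanning pairs $(\alpha,y)$ for which it is nonzero for some $\lambda$ as above therefore form an open set of full measure. On that set the proposition holds with the same proof.
\end{remark}

\section{An Example}\label{sec:example}

We show that Assumption~(C) of \cite{K} cannot replace the rank condition in Definition~\ref{def:generic}. The example builds on the observation in \cite{K} that all equilateral triangles have the same loss. Take three equidistant data points, $\cP\equiv2$ and $d=2$. Then $p_{ij}=1/6$ and $nd-m=3$.

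\subsection{The zero set is too large}
We have
\[
\langle F,y\rangle=\sum_{i\neq j}\Bigl(\frac16-q_{ij}\Bigr)\frac{2\alpha s_{ij}}{\alpha+s_{ij}}.
\]
Pairs with larger $s_{ij}$ have smaller $q_{ij}$ and a larger last factor. By Chebyshev's sum inequality, the sum is positive unless the $s_{ij}$ are all equal. When they are equal, $q=p$ and $F=0$. So $Z$ is the product of $I$ with the set of equilateral triangles. It has dimension $5$ at every point, whereas $1+m=4$.

\subsection{Assumption (C) holds}
Let $\alpha=1$ and $y=(-te_1,0,te_1)$ with $t>0$, and write $\ell(t)$ for the loss. Up to a constant, $\ell(t)=\log(1+3t^2)-\frac13\log(1+t^2)-\frac23\log(1+4t^2)$, so
\[
\ell'(t)=\frac{4t^3}{(1+t^2)(1+3t^2)(1+4t^2)}.
\]
Translations lie in $\ker H$, and a complement to them has the basis
\[
(-e_1,0,e_1),\quad(-e_2,0,e_2),\quad(0,e_1,0),\quad(0,e_2,0).
\]
Two symmetries of $\cL$ fix $y$: reflection in the first axis, and reflection in the second axis combined with exchanging the points $1$ and $3$. They act on the four vectors with four different pairs of signs, so the Hessian form is diagonal in this basis. Differentiating \eqref{eq:loss} gives the diagonal entries
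\[
\ell''(t),\qquad\frac{\ell'(t)}{t},\qquad
\frac{4t^2(1+9t^2)}{3(1+t^2)^2(1+3t^2)},\qquad
-\frac{4t^2}{3(1+t^2)(1+3t^2)}.
\]
The last three never vanish. The first changes sign, because $\ell'$ is positive and tends to zero as $t\to0$ and as $t\to\infty$. So $H$ has rank exactly $3$ for some $t$. On a suitable compact interval of $t$, the sign change and the three nonzero entries persist for $\alpha$ near $1$. Hence Assumption~(C) holds throughout a small interval $I$ about $1$.

Where $\ell''(t)\neq0$, the rank is $4$. The bound $\rank H\leq nd-m$ can thus fail away from $Z$.

\section{Conclusion}
The local existence of the tree-SNE tree follows from the inverse function theorem and the orthogonality of the gradient to rigid motions. The same chart works for any smooth family of losses that depend only on pairwise distances. This gives the corresponding local statement for other attraction-repulsion methods with a smooth loss, a direction suggested in \cite{K}. We leave two questions open.
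\begin{enumerate}
\item Proposition~\ref{prop:generic}, like \cite[Lemma~3.4]{K}, perturbs the affinities. Is it enough to perturb the data points within $\R^D$?
\item The theorem, like that of \cite{K}, is local. How far can a branch of local minimisers be continued, and where does gradient descent go when the branch ends?
\end{enumerate}

\end{document}
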